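# HOW MANY UNBIASED POSITIVES DO SELECTION RECORDS YIELD? SHARP RATES FOR APPROXIMATE AND EXACT GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selection records identify the positive distribution from selectively labeled positives and unlabeled data. We determine how well such data can be turned into an independent sample of true positives. Attributes lie in $[0,1]^d$. The unknown selection and class probabilities are bounded below and belong to known Hölder balls, and $s>0$ is the larger of the two exponents. A generator reads $n$ observations of each kind and returns $m\le cn$ points, for a small constant $c$. For population densities bounded above and below, the minimax total variation distance between the joint law of these points and $m$ independent positives has order $\min\{1,\sqrt m\,n^{-s/d}\}$. Zero error is possible with a random stopping time, and the minimax probability of exceeding the budget $n$ then has order $\min\{1,m\,n^{-s/d}\}$. Thus a fixed fraction of the data can be converted with vanishing error if and only if $s>d/2$, and an exact independent stream can be produced at almost surely linear cost if and only if $s>d$. We also obtain the rates for arbitrary populations, up to a logarithm at two critical exponents. The smoothness of the rougher function never helps. Moreover, no generator is uniformly consistent under the promise that one of the two probabilities is constant, although any fixed group proportion is then estimable at the parametric rate.

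## 1 INTRODUCTION

In positive and unlabeled (PU) generation, a sample $L$ of verified positives and a population sample $U$ are used to produce draws from the distribution $P_+$ of all positives. When verification favors some objects, $L$ follows a different distribution $P_l$. Anonymous (2027) proposed correcting this bias with records of which objects were selected for verification. If $P_A$ is the distribution of selected objects, the selection probability cancels in $r_A=\mathrm dP_l/\mathrm dP_A$, and weighting the population by $r_A$ gives $P_+$.

Their generator first estimates $r_A$, and their Theorem 2 bounds the error of the weighted distribution by the error of that estimate. For a ratio of smoothness $s$ in dimension $d$, even an optimal regression estimate leaves an error of order $n^{-s/(2s+d)}$ (Stone, 1982). Every generated point shares this error, so it grows more visible as more points are generated.

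We ask for a stronger guarantee: the *whole generated data set* should be distributed like an independent sample of true positives. Any model trained on it, and any test applied to it, then behaves as if there had been no selection. How large can such a data set be, and can its distribution be exactly right?

**Contributions.** We answer both questions under overlap and Hölder smoothness, for $m\le cn$ outputs. For population densities bounded above and below, Theorem 3 gives the minimax rates

$$
\text{joint error}\asymp\min\{1,\sqrt m\,n^{-s/d}\},\qquad
\Pr(\text{exact generation exceeds budget }n)\asymp\min\{1,m\,n^{-s/d}\}.
$$

Theorem 5 removes the density assumption and finds two further regimes. The approximate generator fits neither the ratio nor the selection probability. It bases each acceptance decision on a few nearby observations and never reuses them, which makes the decisions nearly unbiased and conditionally independent.

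The lower bounds show that only the *larger* of the two smoothness exponents matters, whereas estimators of a mean benefit from their sum. Theorem 6 shows that the other form of double robustness, validity when either model is correct, also fails for generation.

## 2 SETTING AND IDENTIFICATION

### 2.1 Population, labels and records

An object has attributes $X\sim P$ in $[0,1]^d$, a class $Y\in\{0,1\}$ and a selection indicator $A\in\{0,1\}$. Put $\eta(x)=\Pr(Y=1\mid X=x)$ and $v(x)=\Pr(A=1\mid X=x)$. We adopt the observation model of Anonymous (2027).

**Assumption 1** (Shared selection and constant reporting). Labels and records have the same selection probability $v$, the variables $A$ and $Y$ are independent given $X$, and selected positives are reported at a constant positive rate.

Consequently

$$P_+\propto\eta P,\qquad P_A\propto vP,\qquad P_l\propto v\eta P.$$

The data are three independent i.i.d. streams: $L$ from $P_l$, $U$ from $P$, and records $V$ of pairs $(X,A)$.

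**Assumption 2** (Overlap and smoothness). For known $\kappa\in(0,1/4]$, $B\ge1$ and $s_v,s_\eta\ge0$,

$$\kappa\le v,\eta\le1,\qquad \|v\|_{s_v}\le B,\qquad \|\eta\|_{s_\eta}\le B,\qquad s:=\max\{s_v,s_\eta\}>0.$$

Appendix A defines the Hölder norms. Exponent zero allows any measurable function with the stated range. The *unrestricted model* contains every $(P,v,\eta)$ satisfying these assumptions. The *regular model* also requires a Lebesgue density for $P$ with values in $[\kappa,1/\kappa]$. That density need not be continuous.

### 2.2 Approximate and exact generation

A generator with budget $n$ uses the first $n$ entries of each stream, and its own randomness, to return $m$ points. The minimax error is

$$\mathcal E(n,m)=\inf_{\text{generators}}\ \sup_{(P,v,\eta)}\mathrm{TV}\big(\text{law of the }m\text{ outputs},\,P_+^{\otimes m}\big).$$

The law includes the randomness of the input data. Hence $\mathcal E$ controls every downstream procedure that sees only the outputs. It does not measure the error of a fitted distribution conditional on its training data.

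An *exact generator* reads the streams sequentially. For every member of the model, it stops almost surely and its output has law $P_+^{\otimes m}$. Let $N$ be the largest index it reads, and put

$$\mathcal F(n,m)=\inf_{\text{exact generators}}\ \sup_{(P,v,\eta)}\Pr(N>n).$$

Both infima allow the generator to depend on $n$ and $m$.

## 3 GENERATION WITHOUT FITTED WEIGHTS

### 3.1 Candidates and probes

The generator accepts or rejects *candidates*. It learns about them through *probes*, which are independent pairs $(Z,\xi)$ with a bit $\xi\mid Z\sim\mathrm{Bernoulli}(p(Z))$.

**Smoother class probability.** If $s=s_\eta$, candidates come from $U$. To form a probe, toss a fair coin. On heads, take the next labeled positive and set $\xi=1$. On tails, take the next selected record and set $\xi=0$. Then $p=r_A/(1+r_A)$, where $r_A=\eta\,\mathbb Ev/\mathbb E(v\eta)\in[\kappa,1/\kappa]$. Define $a(p)=\kappa p/\{2(1-p)\}$.

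**Smoother selection probability.** Otherwise candidates come from $L$ and the probes are the records, with $\xi=A$. Then $p=v$. Define $a(p)=\kappa/(2p)$.

Both constructions have the following properties.

- A candidate $x$ accepted with probability $a(p(x))$ has law $P_+$.
- We have $\|p\|_s\le C$. The values of $p$ lie in a known compact interval on which $a$ is smooth and takes values in $[\kappa^2/2,1/2]$.
- The candidate law $\mu_C$ and the probe position law $\mu_Z$ have densities in $[\kappa^2,\kappa^{-2}]$ with respect to $P$.

### 3.2 From nearby probes to acceptance decisions

Let $r=\lceil s\rceil-1$, and let $D$ be the dimension of the polynomials of degree at most $r$. A *stencil of size $h$* for $x$ consists of at most $D$ probes that lie with $x$ in a cube of side $h$, together with weights $\lambda_j$ such that

$$\sum_j|\lambda_j|\le\Lambda,\qquad \sum_j\lambda_j\,q(Z_j)=q(x)\quad\text{for every polynomial }q\text{ of degree at most }r.$$

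The constant $\Lambda\ge D$ is fixed in Appendix B.2. Toss a coin with heads probability $\frac12+\Lambda^{-1}\sum_j\lambda_j(\xi_j-\frac12)$, which lies in $[0,1]$. Given only the positions, Taylor's theorem shows that its heads probability is

$$u(x)+O(h^s),\qquad u(x)=\tfrac12+\Lambda^{-1}\big(p(x)-\tfrac12\big).\tag{1}$$

A Bernoulli factory turns a random number of coins of bias $u(x)$ into one coin of bias $a(p(x))$. It needs only a bounded number of coins on average, so a typical stencil can have size $n^{-1/d}$. The remaining task is to give different candidates disjoint stencils. Appendix B.3 states the full algorithm.

### 3.3 Error in the generated data set

**Theorem 3** (Minimax rates for generation). *In the regular model, there is $c>0$ such that, for $1\le m\le cn$,*

$$\mathcal E(n,m)\asymp\min\{1,\sqrt m\,n^{-s/d}\},\qquad \mathcal F(n,m)\asymp\min\{1,m\,n^{-s/d}\}.$$

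*All constants depend only on $d,s_v,s_\eta,B,\kappa$.*

Appendix B proves the upper bounds and Appendix C the lower bounds. Each decision has bias of order $n^{-s/d}$. These biases add in squares in the joint error, but an exact generator must repair each of them, so they add linearly in $\mathcal F$.

For one output the error is $n^{-s/d}$. This improves on the regression rate for every $s$, and on $n^{-1/2}$ when $s>d/2$. Given which function is smoother, the approximate generator uses $s$ only through the degree $r$, and any larger fixed degree works too. There is no bandwidth or training length to select.

## 4 CONSEQUENCES AND LIMITS

### 4.1 RQ1: When can a fixed fraction of the data be corrected?

In the regular model, Theorem 3 shows that $\mathcal E(n,\lfloor cn\rfloor)\to0$ if and only if $s>d/2$. Exactness doubles this threshold.

**Corollary 4** (An exact stream). *In the regular model, consider procedures that output an infinite i.i.d. sequence from $P_+$. Let $N_m$ be the largest index read before the $m$th output. Some such procedure and constant $C$ satisfy $\limsup_mN_m/m\le C$ almost surely, throughout the model, if and only if $s>d$.*

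### 4.2 RQ2: Does the population need a density?

**Theorem 5** (Arbitrary populations). *In the unrestricted model, there is $c>0$ such that, for $1\le m\le cn$ and $s\notin\{d/2,d\}$,*

$$\mathcal E(n,m)\asymp\min\Big\{1,\ \sqrt m\,n^{-s/d}+\Big(\frac mn\Big)^{s/d}+\frac mn\Big\},\qquad
\mathcal F(n,m)\asymp\min\Big\{1,\ m\,n^{-s/d}+\frac mn\Big\}.$$

*At $s\in\{d/2,d\}$ the lower bounds still hold, and the upper bounds hold with an extra factor $\log n$.*

*Suppose also that, for some $d_0>0$ and every $h\in(0,1]$, at most $Hh^{-d_0}$ dyadic cubes of side at least $h$ have positive mass. Then the same generators satisfy these upper bounds with $d_0$ replacing $d$ in the rates and critical exponents. The constants then depend also on $H$ and $d_0$.*

The three terms of $\mathcal E$ dominate for $s<d/2$, for $d/2<s<d$ and for $s>d$, respectively. The last two come from rare, isolated kinds of objects.

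### 4.3 RQ3: Can generation be doubly robust?

Suppose that $v$ is constant or $\eta$ is constant, but we do not know which. In the first case $P_A=P$ and $P_l=P_+$. In the second, $P_l=P_A$ and $P_+=P$. Either way,

$$P_+=P+P_l-P_A.$$

Empirical frequencies therefore estimate the mass of any fixed group at rate $n^{-1/2}$. Sampling from this signed combination is a different matter.

**Theorem 6** (No doubly robust generator). *Let $P$ be the uniform distribution, known to the generator. Consider all measurable $v,\eta$ with values in $[1/4,3/4]$ such that $v\equiv1/2$ or $\eta\equiv1/2$. For every budget $n$, every generator of one point has worst case total variation error at least $1/12$.*

### 4.4 RQ4: Would verdicts or a known population help?

**Proposition 7** (Other observation designs). *The lower bounds of Theorems 3 and 5 remain valid in each of two designs:*

1. *Every selected record also discloses its class.*
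2. *The generator knows $P$, and the records are replaced by a stream from $P_A$.*

The second design corresponds to the selected reference method with a perfect base model. We do not treat a known population combined with unselected records.

## 5 RELATED WORK

**Selection records and generation.** Kato et al. (2023) use exposure records for PU classification, and Anonymous (2027) use them to guide a diffusion model with fitted weights. Luedtke & Fukumizu (2025) and Melnychuk & Feuerriegel (2026) train counterfactual generative models with doubly robust objectives. They fit a model of the target distribution, whereas our target may be arbitrarily rough, so Theorem 6 does not contradict them.

**Means and matching.** Rates for a mean under missingness at random depend on the sum of the two smoothness exponents (Robins et al., 2008). Our use of hidden signs follows Robins & Ritov (1997). Matching at the nearest neighbor scale is classical (Abadie & Imbens, 2006), and Holzmann & Meister (2024) combine it with polynomial reproduction to estimate functionals. Sen et al. (2017) use nearest neighbors to simulate approximate samples for conditional independence tests.

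**Conversion of samples.** Our error criterion follows sample amplification (Axelrod et al., 2020) and is related to sampling correctors (Canonne et al., 2018) and reductions between statistical models (Lou et al., 2024). The threshold $d/2$ is familiar from asymptotic equivalence in regression (Brown & Low, 1996; Reiß, 2008), where squared interpolation errors accumulate in the same way.

**Exact simulation.** Lemma B.4 adapts the iteration of Keane & O'Brien (1994). Lemma B.1 is a variant of the factories of Nacu & Peres (2005) and Holtz et al. (2011) that fixes its number of inputs in advance. Li & Liu (2026) reproduce one experiment exactly by sampling another sequentially. Yan et al. (2027) sample exactly from powers of an unknown discrete law. Their lower bound, like ours, uses the fact that stopped histories contribute nonnegative probability. To our knowledge, the rates in Theorems 3 and 5 and the threshold $s>d$ are new.

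## 6 CONCLUSION

Under overlap and Hölder smoothness, selection records can turn biased positives into an independent sample from $P_+$, approximately or exactly. For regular populations, the thresholds for a linear yield are $s>d/2$ and $s>d$. Only the smoother of the selection and class probabilities affects the rates.

**Limitations.** The outputs are a subset of the observed objects, so they form a corrected training set and are not new images. Class probabilities must be bounded below, and our constants deteriorate quickly with the dimension. We bound the probability that an exact generator exceeds its budget, but not its expected cost after doing so.

## A NOTATION

For $s>0$ and $r=\lceil s\rceil-1$, the norm $\|f\|_s$ is the largest of the supremum norms of the partial derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. We set $\|f\|_0=\|f\|_\infty$.

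Constants $c,C>0$ may change from line to line and depend only on the model parameters. The dyadic cubes of each size partition $[0,1]^d$. Since $1\le m\le cn$, decreasing $c$ lets us assume that $n$ is large.

## B CONSTRUCTION AND UPPER BOUNDS

### B.1 A factory that fixes its demand in advance

**Lemma B.1.** *Let $\varphi:[0,1]\to(0,1)$ be infinitely differentiable. There are $\delta>0$ and a random pair $(T,\gamma)$, with $T\ge1$ and $\gamma:\{0,\dots,T\}\to[\delta,1-\delta]$, such that $T$ has finite moments of all orders and*

$$\mathbb E\,\gamma(\mathrm{Bin}(T,u))=\varphi(u)\qquad\text{for all }u\in[0,1].$$

*Proof.* The Bernstein operator $B_Tq(u)=\mathbb E\,q(\mathrm{Bin}(T,u)/T)$ maps the polynomials of degree at most $k$ to themselves. For such $q$, Taylor's theorem and Markov's polynomial inequality $\|q'\|_\infty\le2k^2\|q\|_\infty$ give

$$\|B_Tq-q\|_\infty\le\frac{\|q''\|_\infty}{8T}\le\frac{k^4}{2T}\|q\|_\infty.$$

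For $T\ge k^4$, a Neumann series therefore gives $q=B_T\tilde q$ with $\|\tilde q\|_\infty\le2\|q\|_\infty$. Also $\tilde q\to q$ uniformly as $T\to\infty$.

By Jackson's theorem, the best polynomial approximations to $\varphi$ converge faster than every power of the degree. Let $q_*$ be the one of degree $2^{j_0}$. Telescoping gives $\varphi=q_*+\sum_{j>j_0}q_j$, with $\deg q_j\le2^j$ and $\|q_j\|_\infty=O(2^{-jk})$ for every $k$. Put $w_j=8\|q_j\|_\infty$ and $w=\sum_{j>j_0}w_j$. For large $j_0$, we have $w<1$, and $q=(q_*-w/2)/(1-w)$ takes values in $(0,1)$.

With probability $w_j$, choose $T=2^{4j}$ and $\gamma(i)=\frac12+\tilde q_j(i/T)/w_j\in[\frac14,\frac34]$. With probability $1-w$, choose $\gamma(i)=\tilde q(i/T)$, where $T$ is fixed and large enough that $\tilde q$ takes values in $(0,1)$. The resulting mean is $(1-w)q+w/2+\sum_jq_j=\varphi$. The decay of $w_j$ gives all moments of $T$. ∎

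We apply the lemma to a function satisfying $\varphi(\frac12+\Lambda^{-1}(p-\frac12))=a(p)$ on the known range of $p$. A smooth cutoff extends it to $[0,1]$ with values in $(0,1)$.

### B.2 Disjoint stencils

**Lemma B.2.** *There is $\theta_0>0$ with the following property. Let probes and candidates be independent Poisson processes with intensities $\nu\mu_Z$ and $\theta\nu\mu_C$, where $\theta\le\theta_0$. Without looking at the probe bits, one can assign disjoint stencils to candidates, treating candidates symmetrically, such that for $0<h\le1$*

$$\mathbb E\,\#\{\text{candidates with stencil size}\ge h\}\le
\begin{cases}C\theta\nu\,e^{-c\nu h^d}&\text{in the regular model},\\ C\theta\,h^{-d}&\text{in the unrestricted model}.\end{cases}$$

*A candidate left without a stencil counts as having size one. Under the cube counting condition of Theorem 5, $Hh^{-d_0}$ may replace $h^{-d}$.*

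*Proof.* Attach independent uniform tags to all points and use them to break ties.

*Regular model.* Choose $D$ interior points of the unit cube at which interpolation by polynomials of degree at most $r$ is uniquely solvable. By continuity, they have disjoint cubic neighborhoods such that any choice of one point from each has Lagrange weights with $\sum_j|\lambda_j(x)|\le\Lambda$ throughout the unit cube, for some $\Lambda\ge D$. Scaling gives $D$ such *marked subcubes* in every dyadic cube.

Call a cube *good* if each of its marked subcubes contains more probes than the whole cube contains candidates. If the unit cube is not good, assign nothing. Otherwise, start there and split a cube whenever all its children are good. Each good cube contains a probe, so this ends in a finite partition into good cubes. Within each part, give every candidate one unused probe from each marked subcube.

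By the Mecke formula for Poisson processes, it suffices to consider an extra candidate inserted at an arbitrary $x$. In a cube of side $h$, each marked subcube has a Poisson number of probes with mean at least $c\nu h^d$. The cube has at most $1+\mathrm{Poisson}(C\theta\nu h^d)$ candidates. For small $\theta_0$, Chernoff bounds show that it fails to be good with probability at most $Ce^{-c\nu h^d}$.

If $x$ receives size $h$, then either the unit cube is not good and $h=1$, or some child of the cube of side $h$ containing $x$ is not good. Summing over dyadic sizes at least $h$ proves the claim when $\nu h^d\ge1$. Otherwise the claim is trivial.

*Unrestricted model.* We combine barycentric spanners (Awerbuch & Kleinberg, 2008) with a parking rule on a tree (Lackner & Panholzer, 2016).

Pool candidates and probes, ignoring their roles, and represent each point by its vector of $D$ monomials. Send all points to the unit cube. A cube that receives points keeps a subset whose vectors form a basis of maximal volume for the span of the received vectors. It sends each remaining point to the child containing it. The cubes that receive points form a finite tree, and each keeps between one and $D$ points.

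By Cramer's rule, the vector of every point received by a cube is a combination of the kept vectors with coefficients in $[-1,1]$. Call a cube *clean* if it keeps only probes. Its kept points then form a stencil for any candidate kept below it.

Process the tree from the leaves upward. A clean cube that receives waiting candidates from its children gives its stencil to one of them. Every cube passes the remaining candidates, along with those it keeps, to its parent. Candidates leaving the root get no stencil.

Call a cube *busy* if it is not clean or gives away its stencil. Every cube on the path of a candidate is busy. Consider a connected component of $k$ busy cubes. Each of its cubes that is not clean keeps a candidate. Each of its clean cubes serves a distinct candidate that is kept within the component. The component therefore keeps at least $k/2$ candidates.

Condition on the pooled positions and tags, which determine the tree. The roles are then independent, and each point is a candidate with probability at most $\kappa^{-4}\theta$. At most $(2^d+1)^{2k}$ connected sets of $k$ cubes contain a given cube, and each keeps at most $Dk$ points. The expected number of candidates kept in the busy component of a given cube is thus at most

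$$\sum_{k\ge1}Dk\,(2^d+1)^{2k}\,2^{Dk}\,(\kappa^{-4}\theta)^{\lceil k/2\rceil}\le C\theta$$

for small $\theta_0$. A candidate of size at least $h$ is kept in the busy component of some cube of side at least $h$. The tree contains at most $2h^{-d}$ such cubes, or almost surely at most $Hh^{-d_0}$ under the counting condition. ∎

### B.3 The approximate generator

Put $M=\lfloor c_1n\rfloor$ and $\nu_t=\kappa n/(8t^2)$ for integers $t\ge1$. Choose $c_1\le1/4$ so small that

$$\theta_t:=2M\Pr(T\ge t)/\nu_t\le\theta_0\qquad\text{for every }t.$$

This is possible because $\mathbb ET^2<\infty$.

**Algorithm 1** (Generation from disjoint stencils).

1. Draw $K\sim\mathrm{Poisson}(2M)$. Read $\max\{K,M\}$ candidates $x_i$ and draw independent pairs $(T_i,\gamma_i)$ from Lemma B.1.
2. For each $t\ge1$, read a fresh pool of $\mathrm{Poisson}(\nu_t)$ probes. Use Lemma B.2 to assign stencils from this pool to the candidates with $i\le K$ and $T_i\ge t$. If $K<M$, assign none.
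3. For $i=1,\dots,M$, toss the $T_i$ stencil coins of candidate $i$, using a fair coin for each missing stencil. Accept $x_i$ with probability $\gamma_i(\text{number of heads})$. Stop at the $m$th acceptance and return the accepted points.

Let $\mathcal G$ contain the counts, positions, pairs $(T_i,\gamma_i)$ and assignments from steps 1 and 2, but not the probe bits. Given $\mathcal G$, the $M$ potential decisions are independent because their stencils are disjoint. Write $b_i'$ for their conditional acceptance probabilities. Write $b_i$ for the value obtained if every input coin has bias exactly $u(x_i)$. Both lie in $[\delta,1-\delta]$.

By Lemma B.1, decisions with probabilities $b_i$ implement rejection sampling for $P_+$. We call them the *ideal* decisions.

Let $h_{it}$ be the size of the $t$th stencil of candidate $i$. Coupling the input coins and using (1) gives

$$|b_i'-b_i|\le e_i:=\min\Big\{1,\ C\sum_{t\le T_i}h_{it}^s\Big\}.\tag{B.1}$$

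The generator can compute $e_i$.

**Lemma B.3.** *Let $i\le M$. In the regular model, $\mathbb Ee_i^2\le Cn^{-2s/d}$. In the unrestricted model,*

$$\Pr(e_i>y)\le\frac{C}{n\,y^{d/s}},\qquad0<y<1.\tag{B.2}$$

*Under the cube counting condition, $d_0$ may replace $d$ in (B.2).*

*Proof.* The event $K<M$ has probability at most $e^{-cn}$, which both bounds absorb. By Poisson thinning, Lemma B.2 applies to pool $t$ with parameters $\nu_t,\theta_t$. Given $K$, the first $K$ candidates are exchangeable. Dividing the expected count by $M$ therefore gives

$$\Pr(K\ge M,\ T_i\ge t,\ h_{it}\ge h)\le C\Pr(T\ge t)\times
\begin{cases}e^{-c\nu_th^d}&\text{(regular)},\\(\nu_th^d)^{-1}&\text{(unrestricted)}.\end{cases}$$

In the regular model, integration and Minkowski's inequality give

$$\big(\mathbb E[e_i^2;K\ge M]\big)^{1/2}\le C\sum_t\Pr(T\ge t)^{1/2}(t^2/n)^{s/d}\le Cn^{-s/d}.$$

In the unrestricted model, $e_i>y$ implies $Ch_{it}^s>y/(2t^2)$ for some $t\le T_i$. A union bound gives

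$$\Pr(e_i>y,\ K\ge M)\le \frac C{n\,y^{d/s}}\sum_t\Pr(T\ge t)\,t^{2+2d/s}.$$

The series converges, and the argument with $d_0$ is identical. ∎

**Upper bounds on $\mathcal E$.** Assume $m\le\delta M/2$. Since $\sum_t\nu_t<\kappa n/4$, Chernoff bounds show that each of the following events has probability at most $e^{-cn}$:

- $K>n$;
- the pools contain more than $\kappa n/2$ probes in total;
- fewer than $\kappa n/2$ of the first $n$ records are selected;
- fewer than $m$ of the $M$ decisions accept, whether actual or ideal.

Outside these events, the algorithm finishes within its budget. Returning arbitrary points when it does not finish costs at most $Ce^{-cn}$ in total variation.

Condition on $\mathcal G$. For any independent decisions with probabilities at least $\delta$, candidate $i$ is reached with probability at most

$$\rho_i=\Pr\{\mathrm{Bin}(i-1,\delta)<m\},\qquad\text{where }\sum_{i\ge1}\rho_i=m/\delta.\tag{B.3}$$

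Fix $y\in[0,1]$. First replace $b_i'$ by $b_i$ wherever $e_i>y$. By coupling, this changes the law of the stopped decision sequence by at most $\sum_i\rho_ie_i\mathbf 1\{e_i>y\}$.

Then replace the remaining probabilities. By the chain rule, the relative entropy between the two stopped sequences is at most $\sum_i\rho_ie_i^2\mathbf 1\{e_i\le y\}/\{\delta(1-\delta)\}$. The $e_i$ have a common distribution, so Pinsker's and Jensen's inequalities give

$$\mathrm{TV}\le Cm\,\mathbb E[e_1;e_1>y]+C\sqrt{m\,\mathbb E[e_1^2;e_1\le y]}+Ce^{-cn}.\tag{B.4}$$

In the regular model, $y=1$ gives the bound of Theorem 3. In the unrestricted model, put $q=d/s$ and integrate (B.2).

- If $q>2$, then $\mathbb Ee_1^2\le Cn^{-2/q}$. Take $y=1$.
- If $1<q<2$, then $\mathbb E[e_1;e_1>y]\le Cy^{1-q}/n$ and $\mathbb E[e_1^2;e_1\le y]\le Cy^{2-q}/n$. With $y=(m/n)^{1/q}$, the right side of (B.4) is at most $Cy$.
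- If $q<1$, then $\mathbb Ee_1\le C/n$. Take $y=0$.
- If $q\in\{1,2\}$, then $\mathbb Ee_1^q\le C(\log n)/n$. Take $y=0$ for $q=1$ and $y=1$ for $q=2$.

These are the bounds of Theorem 5. Under the counting condition, use $q=d_0/s$. ∎

### B.4 Removing the remaining bias

**Lemma B.4.** *Let $z_1,\dots,z_k$ be known points in the support of $P$, and let $\Phi$ be a known polynomial. Suppose $b=\Phi(p(z_1),\dots,p(z_k))\in[\tau,1-\tau]$ for a known $\tau>0$. A coin of bias exactly $b$ can be produced from an almost surely finite number of fresh probes.*

*Proof.* For each $j$, average the bits of the next $R$ probes that fall within distance $h$ of $z_j$. Such probes arrive almost surely because $\mu_Z$ and $P$ have the same support. Given the positions, each average has mean absolute error at most $Ch^{\min\{s,1\}}+R^{-1/2}$.

Insert the averages in $\Phi$, clip the result to $[0,1]$, and toss a coin with that probability. Given the positions, its bias $g$ is a known polynomial in finitely many values of $p$. The Lipschitz constant of $\Phi$ on $[0,1]^k$ is known, so $h$ and $R$ can be chosen to guarantee $|g-b|\le\tau/2$.

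With probability $1/2$, return this coin. Otherwise, repeat the construction with fresh probes for the target $2b-g$. This target is again a known polynomial in values of $p$ on the support, and it lies in $[\tau/2,1-\tau/2]$.

The number of rounds is geometric. Condition on the entire sequence of probe positions, which determines the targets $b^{(j)}$ and biases $g^{(j)}$ of all rounds. For every $J$,

$$b=\sum_{j\le J}2^{-j}g^{(j)}+2^{-J}b^{(J+1)},\qquad 0\le b^{(J+1)}\le1.$$

Letting $J\to\infty$ shows that the returned coin has bias $b$. ∎

**Upper bounds on $\mathcal F$.** Run Algorithm 1 without a budget and modify decision $i$ as follows. Put $\omega_i=\min\{1,2e_i/\delta\}$. With probability $1-\omega_i$, use the original decision. With probability $\omega_i$, use Lemma B.4 to toss a coin of bias

$$b_i''=b_i'+(b_i-b_i')/\omega_i.$$

By (B.1), $b_i''\in[\delta/2,1-\delta/2]$. Given $\mathcal G$, it is a known polynomial in the values of $p$ at $x_i$ and its stencil points. These points lie in the support of $P$ almost surely.

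Given $\mathcal G$ and all earlier decisions, the acceptance probability is now $(1-\omega_i)b_i'+\omega_ib_i''=b_i$. If the first $M$ candidates do not suffice, continue with fresh candidates and fresh pairs $(T_i,\gamma_i)$, using Lemma B.4 for each $b_i$. All decisions are ideal, so the output has law $P_+^{\otimes m}$.

The budget is exceeded only on the exponentially unlikely events listed above, or when a reached candidate invokes Lemma B.4. By (B.3),

$$\Pr(N>n)\le\sum_{i\le M}\rho_i\,\mathbb E\omega_i+Ce^{-cn}\le Cm\,\mathbb Ee_1+Ce^{-cn}.$$

In the regular model, $\mathbb Ee_1\le Cn^{-s/d}$. In the unrestricted model, (B.2) gives $\mathbb Ee_1\le C(n^{-s/d}+n^{-1})$, with an extra factor $\log n$ when $s=d$. The same holds with $d_0$ under the counting condition. ∎

## C LOWER BOUNDS

### C.1 Adding verified negatives

Fix a distribution $P_0$ and a function $0\le f\le1/4$ with $\|f\|_s$ below a small constant. Define

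$$P_f\propto(1+f)P_0,\qquad v_f=\frac{1+2f}{2(1+f)},\qquad\eta_f=\frac1{2(1+2f)}.\tag{C.1}$$

Both probabilities are smooth functions of $f$ and equal $1/2$ at $f=0$, so Assumption 2 holds. If $P_0$ is uniform, the instance is regular.

Before normalization, the densities of the three kinds of object with respect to $P_0$ are

$$\text{unselected: }\tfrac12,\qquad\text{selected positive: }\tfrac14,\qquad\text{selected negative: }\tfrac14+f.$$

In particular, $P_l=P_0$ for every $f$. The target, however, is

$$P_+\propto g(f)P_0,\qquad g(f)=\frac{1+f}{1+2f},\qquad1-f\le g(f)\le1-f/2.\tag{C.2}$$

Thus $f$ lowers the target locally without lowering any observed intensity. Both lower bounds exploit this. We allow the generator to see the class of every selected record, which proves Proposition 7(1) at the same time.

### C.2 Exact generation

**Lemma C.1.** *Let $P_0$ be uniform and $f=0$. Every exact generator for the regular model satisfies, for all $n,m\ge1$,*

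$$\Pr\nolimits_0(N\le n)\le\exp\{-c\,m\,(n+m)^{-s/d}\}.$$

*Proof.* Partition the domain into $k$ equal cubes, where $8\cdot3^d(n+m)\le k\le C(n+m)$. Let $W\in\{1,\dots,k\}^m$ list the cubes that contain the outputs.

Fix a possible value $w$. Mollification gives a function $\psi_w$ with values in $[0,1]$ that equals one on the cubes listed in $w$, vanishes outside these cubes and their neighbors, and satisfies $\|\psi_w\|_s\le Ck^{s/d}$. Take $f=\varepsilon\psi_w$ with $\varepsilon=ck^{-s/d}$. Then $I:=\int f\,\mathrm dP_0\le3^dm\varepsilon/k$.

Under (C.1), every entry of $U$ or $V$ has likelihood ratio at least $(1+I)^{-1}$ against $f=0$. Every entry of $L$ has likelihood ratio one. The event $\{N\le n,W=w\}$ depends only on the first $n$ entries of the streams and the generator's own randomness. Exactness at $f$ and (C.2) therefore give

$$\Pr\nolimits_0(N\le n,\,W=w)\le(1+I)^{2n}\Pr\nolimits_f(W=w)\le(1+I)^{2n}k^{-m}\Big(\frac{1-\varepsilon/2}{1-I}\Big)^m.$$

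The last expression is at most $k^{-m}\exp\{2(n+m)I-m\varepsilon/2\}\le k^{-m}e^{-m\varepsilon/4}$. Sum over the $k^m$ values of $w$. ∎

For $m\le n$, this gives $\mathcal F\ge c\min\{1,mn^{-s/d}\}$ in both models.

For the additional term in Theorem 5, take $P_0=(1-\mu)\delta_{x_0}+\mu\delta_{x_1}$, with fixed distinct points $x_0,x_1$. Choose an admissible $f$ with $f(x_0)=0$ and $f(x_1)=\varepsilon$, a small constant. Set $\mu=\varepsilon/(40n)$, and let $E$ be the event that some output equals $x_1$. Exactness gives $\Pr_0(E)\ge m\mu(1-m\mu)$. The same change of measure gives

$$\Pr\nolimits_0(E,\,N\le n)\le(1+\varepsilon\mu)^{2n}\,m\mu\,\frac{1-\varepsilon/2}{1-\varepsilon\mu}\le m\mu(1-\varepsilon/4).$$

Subtracting yields $\Pr_0(N>n)\ge m\mu\varepsilon/5\ge cm/n$.

**Proof of Corollary 4.** Suppose $s>d$. Produce successive blocks of $2^j$ exact outputs, each from unread data and with budget $C2^j$. The blocks are independent. By Theorem 3, block $j$ exceeds its budget with probability $O(2^{j(1-s/d)})$. By the Borel–Cantelli lemma, only finitely many blocks do so, and each has finite cost. Hence $\limsup N_m/m$ is almost surely bounded by a constant.

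If $s\le d$, Lemma C.1 shows that $\Pr_0\{N_m\le(C+1)m\}$ stays bounded away from one for every fixed $C$. This rules out $\limsup N_m/m\le C$ almost surely. ∎

### C.3 Approximate generation

Let $\psi_1,\dots,\psi_k$ be translates of a rescaled smooth bump with values in $[0,1]$, supported inside disjoint cubes of side comparable to $k^{-1/d}$. Suppose each cube has $P_0$ mass at most $\mu\le1/(40n)$. Draw $\sigma$ uniformly from $\{0,1\}^k$ and use (C.1) with

$$f=\varepsilon\sum_j\sigma_j\psi_j,\qquad\varepsilon=ck^{-s/d}.$$

An output $x$ *hits* $j$ if $\psi_j(x)=1$. Let $E_R$ be the event that the outputs hit at least $R$ distinct indices. Let $\mathbb T$ be the joint law of $\sigma$ and $m$ independent true positives.

**Lemma C.2.** *For $m\le n$ and odd $R\le\varepsilon^{-2}$, every generator with budget $n$ has worst case error at least*

$$c\,\varepsilon\sqrt R\;\mathbb T(E_R)-Ce^{-cn}.$$

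*Proof.* Replace $U$ and $V$ by Poisson processes whose intensities are $2n$ times the unnormalized measures of Appendix C.1. Except with probability $Ce^{-cn}$, each contains at least $n$ points, and $n$ of them in random order have the original law. It therefore suffices to treat generators that see these processes. Let $\mathbb G$ be the joint law of $\sigma$ and the outputs of such a generator. Its worst case error is at least $\mathrm{TV}(\mathbb G,\mathbb T)$.

*Generated outputs.* Given the data, the $\sigma_j$ are independent. Changing $\sigma_j$ from zero to one lowers no intensity, and it raises the total intensity by at most $4n\varepsilon\mu$. Whatever the data, the posterior odds of $\sigma_j=1$ are therefore at least $e^{-4n\varepsilon\mu}\ge e^{-\varepsilon/10}$. Hence

$$\Pr(\sigma_j=0\mid\text{data})\le\tfrac12+\varepsilon/40.\tag{C.3}$$

Given the data, the outputs carry no further information about $\sigma$.

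*True positives.* Suppose the sample hits $j$. By (C.2), changing $\sigma_j$ from zero to one multiplies its likelihood by at most $(1-\varepsilon/2)(1+2\varepsilon\mu)^m\le e^{-\varepsilon/4}$. Therefore

$$\mathbb T(\sigma_j=0\mid\text{outputs},\ \sigma_{-j})\ge\tfrac12+\varepsilon/20.\tag{C.4}$$

*A test.* Let $E'\subseteq E_R$ be the event that most of the first $R$ distinct hit indices have $\sigma_j=0$. Put $\chi(y)=\Pr\{\mathrm{Bin}(R,\frac12+y)>R/2\}$. Stochastic domination in (C.3) and (C.4) gives

$$\mathbb G(E')\le\mathbb G(E_R)\,\chi(\varepsilon/40),\qquad\mathbb T(E')\ge\mathbb T(E_R)\,\chi(\varepsilon/20).$$

Comparing the two laws on $E'$ and on $E_R$ yields

$$2\,\mathrm{TV}(\mathbb G,\mathbb T)\ge\mathbb T(E_R)\{\chi(\varepsilon/20)-\chi(\varepsilon/40)\}.$$

Finally, since $R\varepsilon^2\le1$,

$$\chi'(y)=R\binom{R-1}{(R-1)/2}\big(\tfrac14-y^2\big)^{(R-1)/2}\ge c\sqrt R\qquad\text{for }0\le y\le\varepsilon/20.\qquad∎$$

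**Regular populations.** Take $P_0$ uniform and a grid of $k$ cubes with $40n\le k\le Cn$. Let each bump equal one on the concentric cube of half the side. Given $\sigma$ and the earlier true positives, the next one hits a new index with probability at least $c$, because $m\le k/2$ and the target density is at least $3/4$.

The sample therefore hits at least $\max\{1,cm\}$ indices with probability at least $c$, after decreasing $c$. Let $R$ be the largest odd integer not exceeding $\min\{\max\{1,cm\},\varepsilon^{-2}\}$. Lemma C.2 gives

$$\mathcal E(n,m)\ge c\min\{1,\sqrt m\,n^{-s/d}\}$$

in both models. The exponential term is absorbed because $n$ is large.

**Rare isolated objects.** Take $1\le k\le n/m$. Let $P_0$ put mass $\mu=1/(40n)$ at the center of each bump, and the remaining mass at a point outside their supports. Then $\mathbb T(E_1)\ge cmk/n$. Lemma C.2 with $R=1$ gives

$$\mathcal E(n,m)\ge c\,(m/n)\,k^{1-s/d}.$$

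The choices $k=1$ and $k=\lfloor n/m\rfloor$ give the terms $m/n$ and $(m/n)^{s/d}$. This completes the proofs of Theorems 3 and 5. ∎

**Proof of Proposition 7(2).** Replace (C.1) by $P=P_0$, $v=(1+f)/2$ and $\eta=1/\{2(1+f)\}$. Then $P$ and $P_l=P_0$ do not depend on $f$, while $P_A\propto(1+f)P_0$ and $P_+\propto P_0/(1+f)$. The function $g(f)=1/(1+f)$ satisfies the inequalities in (C.2). Again no observed intensity decreases, and the total increase is no larger than before. Appendices C.2 and C.3 use only these facts. ∎

### C.4 Failure of double robustness

**Proof of Theorem 6.** Divide the domain into $k$ cells of equal volume. Give the cells independent uniform signs, and let $\sigma(x)\in\{-1,1\}$ be the sign at $x$. Consider two priors:

$$\text{I: }\ v=\tfrac12,\ \ \eta=\tfrac12+\tfrac\sigma4;\qquad\qquad\text{II: }\ \eta=\tfrac12,\ \ v=\tfrac12+\tfrac\sigma4.$$

Fix $n$ and let $k\to\infty$. Use a reference law under which the signs, positions and selection indicators are all independent and uniform. The joint density of signs and data is

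$$\prod_{x\in L}\Big(1+\frac{\sigma(x)}2\Big)\quad\text{under I},\qquad
\prod_{x\in L}\Big(1+\frac{\sigma(x)}2\Big)\prod_{(x,A)\in V}\Big(1+\frac{(2A-1)\sigma(x)}2\Big)\quad\text{under II},$$

up to the factor $(1+\frac12\int\sigma)^{-n}$. This factor is bounded in $k$ and tends to one in probability. The $3n$ observed points occupy distinct cells with probability tending to one. Up to $o(1)$ in total variation, the data therefore follow the reference law under both priors, and the signs have the following posterior means.

- Under I, the mean is $1/2$ in the cells of $L$ and zero elsewhere.
- Under II, the mean is $1/2$ in the cells of $L$ and at least $-1/2$ elsewhere.

Let $\pi_k$ be the reference probability that the output falls in a cell of $L$. The expected sign at the output is $\pi_k/2+o(1)$ under I and at least $\pi_k-1/2-o(1)$ under II. The expected sign of a true positive is $1/2+o(1)$ under I and zero under II.

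Since $|\sigma|=1$, total variation is at least half the difference in expected sign. The worst case error is therefore at least

$$\max\Big\{\frac{1-\pi_k}4,\ \frac{2\pi_k-1}4\Big\}-o(1)\ \ge\ \frac1{12}-o(1).$$

Letting $k\to\infty$ proves the theorem. ∎
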